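# A short proof of the convergence rate of extreme quantile estimators under tail dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gardes (2018) obtained the convergence rate of a kernel estimator of conditional extreme quantiles when the tail of the response depends on the covariate, asymptotically, through a known linear projection. The result holds at almost every covariate value and for any sign of the extreme value index, under regularity and bias conditions. We give a short, self-contained proof. Uniform approximation of the conditional survival function is replaced by Chebyshev's inequality at one quantile order at a time, followed by an integration over the order. The same argument weakens several assumptions, and removes the logarithmic factor from the rate when the bias terms are correspondingly small.

**Keywords** – Regression, extreme quantile, dimension reduction, kernel smoothing.

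**AMS Subject classifications** – 62G32, 62G08, 62G20.

## 1 Introduction

Consider a real response $Y$ observed together with a covariate $X\in\mathbb R^p$. Estimating an extreme quantile of $Y$ given $X=x$ requires observations that are both large and close to $x$, and these become scarce as $p$ grows.

For a covariate of small dimension, Daouia *et al.* [4] estimate an intermediate quantile by kernel smoothing and then extrapolate. They prove asymptotic normality under a von Mises condition, using index and scale estimators built on finitely many quantiles. Gardes [6] studies index estimators that integrate over a range of quantiles, related to the moment estimator of Dekkers *et al.* [5]. For larger dimensions, Gardes [7] introduces the Tail Dimension Reduction (TDR) model, in which smoothing is performed on a projection $B_0^\top X$. Aghbalou *et al.* [1] use a different notion of tail conditional independence and study the estimation of the projection itself.

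The main result of [7], its Theorem 2, gives the rate of the extrapolated estimator when $B_0$ is known. Its proof first establishes a uniform rate for the kernel survival function [7, Proposition 4], and then transfers it to the quantile, index and scale estimators. It relies on Lemmas 3, 5 and 6, Theorem 1 and equation (30) of [6], on several results about domains of attraction from [8], and on the rate of the kernel density estimator. We know of no other proof.

Here we show that none of these results is needed. Three observations replace them.

(a) The estimator depends on the kernel quantile function only through one value and two integrals. An error bound at each fixed order is therefore enough, by Fubini's theorem.

(b) Whether a kernel quantile exceeds a given threshold is decided by the sign of one sum of independent variables. Only the mean and variance of this sum are required, and no density estimator appears.

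(c) After normalization, the logarithms in the estimator are values of the single smooth function $(c,w)\mapsto c^{-1}\ln(1+cw)$. This treats all signs of the extreme value index together.

The individual tools are classical. Bounding a sample quantile through a counting sum is a textbook device (Serfling [9, Section 2.3]), and so is integrating pointwise bounds to control an $L^1$ distance (see for instance Bobkov and Ledoux [2]). The final extrapolation step is the usual one from [8, Theorem 4.3.1], [4, Theorem 2] and [7]. Our contribution is to combine these tools so that no uniform rate is needed. A different way of shortening proofs in extreme quantile regression, by coupling, is developed by Bobbia *et al.* [3] for the proportional tail model.

Section 2 recalls the model. Section 3 defines the estimator and states the result. All proofs are in the appendix.

## 2 Tail Dimension Reduction model

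Let $B_0$ be a $p\times q$ matrix of rank $q$, and suppose that $Z:=B_0^\top X$ has a density $f_Z$. For $W\in\{X,Z\}$, fix a regular version $S(y|W=w)$ of $\mathbb P(Y>y|W=w)$ and let
$$Q(\alpha|W=w):=\inf\{y;\ S(y|W=w)\le\alpha\}.$$
Thus $Q(0|W=w)$ is the right endpoint. By right-continuity, any survival function $S$ and its quantile function $Q$ satisfy, for $\zeta\in(0,1)$ and $y\in\mathbb R$,
$$Q(\zeta)\le y\iff S(y)\le\zeta. \tag{1}$$

For $\delta>0$, let $\mathcal Y_\delta(z):=Q(0|Z=z)-\delta$ if this endpoint is finite, and $\mathcal Y_\delta(z):=1/\delta$ otherwise. The model is the TDR assumption in the quantitative form used in [7, condition (9)].

**(A.1)** There are $\kappa>0$ and a non-increasing function $\bar\eta$, tending to $0$ at infinity, such that for each $\delta\in(0,\kappa]$ and some measurable functions $s_\delta$ and $\eta_\delta$,
$$\mathbb P(Y>\mathcal Y_\delta(Z)|X)=s_\delta(Z)\,(1+\eta_\delta(X))\quad\text{and}\quad|\eta_\delta(X)|\le\bar\eta(1/\delta)\quad\text{a.s.}$$

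Reducing $\kappa$ if necessary, we suppose that $\bar\eta(1/\kappa)\le1/2$.

## 3 Extreme quantile estimation under a TDR model

### 3.1 Definition of the estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Fix $x\in\mathbb R^p$ and put $z:=B_0^\top x$ and $Z_i:=B_0^\top X_i$. Let $K$ be a bounded probability density vanishing outside $[-1,1]^q$, and let $H_n$ be a positive definite $q\times q$ matrix with determinant $|H_n|$. With $K_i:=K(H_n^{-1}(z-Z_i))$, define
$$\widehat S_n(y):=\frac{\sum_{i=1}^nK_i\,\mathbb I_{\{Y_i>y\}}}{\sum_{i=1}^nK_i},\qquad \widehat Q_n(\alpha):=\inf\{y;\ \widehat S_n(y)\le\alpha\}.$$
Note that $K_i=0$ unless $Z_i$ belongs to $D_n:=\{t;\ \|H_n^{-1}(z-t)\|_\infty\le1\}$.

For $s\in\mathbb R$ and $v>0$, let
$$L_s(v):=\int_1^vw^{s-1}dw,\qquad \tilde L_s(v):=\int_1^vw^{s-1}\ln w\,dw=\frac{\partial L_s(v)}{\partial s},\qquad\lambda_s(v):=L_s(1/v).$$
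Fix $\nu\in(0,1)$ and a bounded measurable function $\varphi$ that is positive almost everywhere on $[\nu,1]$. Write
$$\langle h\rangle:=\int_\nu^1\varphi(u)h(u)\,du,\qquad\psi(s):=\langle\lambda_s\rangle^2/\langle\lambda_s^2\rangle.$$
Let $\Psi(s):=\psi(s)$ for $s\le0$, $\Psi(s):=0$ for $s>0$, and $\Psi^\leftarrow(t):=\inf\{s;\ \Psi(s)\le t\}$.

Given an intermediate order $\alpha_n$, put $\mathcal L_n(u):=\ln[\widehat Q_n(u\alpha_n)/\widehat Q_n(\alpha_n)]$ and
$$\widehat\gamma_{n,+}:=\frac{\langle\mathcal L_n\rangle}{\langle\lambda_0\rangle},\qquad\widehat\gamma_{n,-}:=\Psi^\leftarrow\!\left(\frac{\langle\mathcal L_n\rangle^2}{\langle\mathcal L_n^2\rangle}\right),\qquad\widehat a_n:=\widehat Q_n(\alpha_n)\frac{\langle\mathcal L_n\rangle}{\langle\lambda_{\widehat\gamma_{n,-}}\rangle}. \tag{2}$$
With $\widehat\gamma_n:=\widehat\gamma_{n,+}+\widehat\gamma_{n,-}$, the quantile of extreme order $\beta_n$ is estimated by
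$$\check Q_n(\beta_n|B_0,x):=\widehat Q_n(\alpha_n)+\widehat a_n\,L_{\widehat\gamma_n}(\alpha_n/\beta_n).$$
These are the estimators (6)–(8) of [7]. Each statistic is set to $0$ wherever its formula is undefined.

### 3.2 Rate of convergence

**Extended regular variation.** Given a real number $\gamma(x)$ and a positive function $a(\cdot|x)$, let
$$\mathrm{ERV}(\alpha,u|x):=\left|\frac{Q(u\alpha|X=x)-Q(\alpha|X=x)}{a(\alpha^{-1}|x)}-L_{\gamma(x)}(1/u)\right|.$$
The domain of attraction condition of [7] is that this quantity tends to $0$ with $\alpha$, for all $u>0$. We write $\gamma_+(x):=\max(\gamma(x),0)$ and $\gamma_-(x):=\min(\gamma(x),0)$.

**Regularity condition.**

**(A.2)** The density $f_Z$ is continuous and positive at $z$.

**Conditions on the sequences.** Let $k_n:=n|H_n|\alpha_n$, and let $(r_n)$ be a positive sequence, which will be the rate. Put $\delta_n:=Q(0|X=x)-Q(\alpha_n|X=x)$ if the endpoint is finite, and $\delta_n:=1/Q(\alpha_n|X=x)$ otherwise.

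**(A.3)** The sequences $\alpha_n$, $\beta_n/\alpha_n$, $\|H_n\|_\infty$ and $r_n$ tend to $0$. Moreover, $k_n^{-1/2}=\mathcal O(r_n)$ and $r_n\ln(\alpha_n/\beta_n)=\mathcal O(1)$.

**(A.4)** For some $\xi\in(0,1)$, the following five bias terms are $\mathcal O(r_n)$:
$$b_{1,n}:=\sup_{t\in D_n}\ \sup_{\zeta\in[\xi\nu\alpha_n,\,\alpha_n/\xi]}\left|\frac{S(Q(\zeta|Z=z)|Z=t)}{\zeta}-1\right|,\qquad b_{2,n}:=\bar\eta(\xi/\delta_n),$$
$$b_{3,n}:=\sup_{u\in[\xi\nu,\,1/\xi]}\mathrm{ERV}(\alpha_n,u|x),\qquad b_{4,n}:=\left|\frac{a(\alpha_n^{-1}|x)}{Q(\alpha_n|X=x)}-\gamma_+(x)\right|,$$
$$b_{5,n}:=\frac{\mathrm{ERV}(\alpha_n,\beta_n/\alpha_n|x)}{\tilde L_{\gamma(x)}(\alpha_n/\beta_n)}.$$

**Theorem 1.** *Under (A.1), there is a Borel set $\mathcal A$ with $\mathbb P(X\in\mathcal A)=1$, not depending on the sequences, such that for every $x\in\mathcal A$ at which (A.2)–(A.4) hold,*
$$\frac{\check Q_n(\beta_n|B_0,x)-Q(\beta_n|X=x)}{a(\alpha_n^{-1}|x)\,\tilde L_{\gamma(x)}(\alpha_n/\beta_n)}=\mathcal O_{\mathbb P}(r_n). \tag{3}$$

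The theorem of Gardes is a special case.

**Corollary 1** ([7, Theorem 2]). *Suppose that $X$ has a density $f_X$, that $\mathrm{supp}(X):=\{f_X>0\}$ is open, and that $f_Z$ is positive and Lipschitz on $B_0^\top\mathrm{supp}(X)$. Assume (A.1), let $\tau_n:=(k_n^{-1}\ln k_n)^{1/2}$, and suppose that*
$$\alpha_n\to0,\quad\beta_n/\alpha_n\to0,\quad k_n\to\infty,\quad\tau_n\ln^2(\alpha_n/\beta_n)\to0,\quad\|H_n\|_\infty=o(\tau_n).$$
*Suppose also that, for some $\xi\in(0,1)$ and all $x\in\mathrm{supp}(X)$:*

- *$\max(b_{1,n},b_{2,n})=\mathcal O(\tau_n)$;*
- *$\mathrm{ERV}(\alpha_n,u|x)=o(\tau_n)$ locally uniformly in $u>0$;*
- *$\max(b_{4,n},b_{5,n})=o(\tau_n)$.*

*Then (3) holds with $r_n=\tau_n$ for all $x$ in a Borel set $\mathcal A$ such that $\mathbb P(X\in\mathcal A)=1$.*

**Remarks.**

- Theorem 1 does not need the Lipschitz condition on $f_Z$, nor the condition $\|H_n\|_\infty=o(\tau_n)$. It replaces the $o(\cdot)$ bias conditions by $\mathcal O(\cdot)$ conditions, and $\ln^2(\alpha_n/\beta_n)$ by $\ln(\alpha_n/\beta_n)$.

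- One may take $r_n=k_n^{-1/2}$, without a logarithm, provided that (A.3) and (A.4) hold at this rate. This is the rate obtained in [4] for estimators based on finitely many quantiles. Under the assumptions of Corollary 1 alone, only the rate $\tau_n$ is claimed.

- As in [7, Theorem 2], the result is pointwise in $x$ and $B_0$ is known. The case of an estimated $B_0$ is not addressed.

## Conclusion

For a known projection, the rate of the TDR extreme quantile estimator follows from one second moment bound, together with monotonicity and the mean value theorem. No uniform rate for the kernel estimator is required, because the index and scale estimators average over the quantile order.

## Appendix – Proofs

### Preliminary results

The first lemma provides the set $\mathcal A$.

**Lemma 1.** *Under (A.1), there is a Borel set $\mathcal A$ with $\mathbb P(X\in\mathcal A)=1$ such that, for $x\in\mathcal A$ and $z=B_0^\top x$, one has $Q(0|X=x)=Q(0|Z=z)$ and*
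$$|S(y|Z=z)-S(y|X=x)|\le4\bar\eta(1/\delta)\,S(y|X=x) \tag{4}$$
*for all $\delta\in(0,\kappa]$ and all $y\ge\mathcal Y_\delta(z)$.*

**Proof** – Fix $\delta\in(0,\kappa]$. Conditioning on $Z$ in (A.1) shows that $S(\mathcal Y_\delta(Z)|X)$ and $S(\mathcal Y_\delta(Z)|Z)$ both lie almost surely between the two values $(1\pm\bar\eta(1/\delta))s_\delta(Z)$. Since $\bar\eta(1/\delta)\le1/2$, this gives (4) at $y=\mathcal Y_\delta(z)$ for almost every $x$. Also, $\mathbb P(Y>Q(0|Z))=0$, so that $S(Q(0|Z)|X)=0$ almost surely. Let $\mathcal A$ be the set on which these two facts hold, the first one for all rational $\delta\in(0,\kappa]$.

Let $x\in\mathcal A$ and $y^*:=Q(0|Z=z)$. For $y\ge y^*$, both sides of (4) vanish. Any $y\in[\mathcal Y_\delta(z),y^*)$ is a limit from the right of points $\mathcal Y_{\delta'}(z)$ with $\delta'<\delta$ rational. Hence (4) follows from right-continuity and $\bar\eta(1/\delta')\le\bar\eta(1/\delta)$. For such $y$ we have $S(y|Z=z)>0$, so (4) forces $S(y|X=x)>0$. The two endpoints are therefore equal. ∎

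The second lemma gives the required regularity of $\Psi^\leftarrow$. That $\Psi$ decreases is stated in [7]; we include a proof, based on Chebyshev's association inequality.

**Lemma 2.** *For every $s\le0$, $\Psi^\leftarrow(\psi(s))=s$ and $\Psi^\leftarrow$ is Lipschitz in a neighborhood of $\psi(s)$.*

**Proof** – Let $s\in\mathbb R$. For $u\in[\nu,1)$, the ratio $\rho(u):=\tilde L_s(1/u)/L_s(1/u)$ is the average of $\ln w$ over $[1,1/u]$ with weight $w^{s-1}$. It is thus strictly decreasing in $u$, as is $\lambda_s(u)>0$. Let $U$ and $U'$ be independent with density $\varphi\lambda_s/\langle\lambda_s\rangle$. Differentiating under the integral sign,
$$\frac{\psi'(s)}{2\psi(s)}=\frac{\langle\lambda_s\rho\rangle}{\langle\lambda_s\rangle}-\frac{\langle\lambda_s^2\rho\rangle}{\langle\lambda_s^2\rangle}=-\frac{\mathbb E[(\lambda_s(U)-\lambda_s(U'))(\rho(U)-\rho(U'))]}{2\,\mathbb E[\lambda_s(U)]}<0.$$
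So $\psi$ is a decreasing $C^1$ diffeomorphism from $\mathbb R$ onto an open interval of $(0,\infty)$. On this interval, $\Psi^\leftarrow=\min(\psi^{-1},0)$, which is locally Lipschitz. ∎

From now on, $x\in\mathcal A$ is fixed, (A.1)–(A.4) hold and $n$ is large enough. The letter $C$ denotes constants that do not depend on $n$, $u$, $v$, $s$ or $t$. We abbreviate
$$Q(\cdot):=Q(\cdot|X=x),\qquad a_n:=a(\alpha_n^{-1}|x),\qquad\gamma:=\gamma(x),\qquad\gamma_\pm:=\gamma_\pm(x),$$
and introduce the thresholds
$$y_n(v):=Q(\alpha_n)+a_n\lambda_\gamma(v),\qquad v>0.$$
Note that $\lambda_\gamma(1)=0$ and $\lambda_\gamma'(v)=-v^{-\gamma-1}$. The next lemma gives the probability of exceeding these thresholds.

**Lemma 3.** *There is $s_0\in(0,\nu)$ such that, uniformly in $v\in I:=[\nu-s_0,1+s_0]$ and $t\in D_n$,*
$$S(y_n(v)|Z=t)=\alpha_n(v+\mathcal O(r_n)).$$

**Proof** – We first choose $s_0$ so that Lemma 1 applies at $y_n(v)$. Since $Q(\alpha_n)\to Q(0)$, we have $\delta_n\to0$. Since the endpoints agree,
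$$Q(\alpha_n)-\mathcal Y_{\delta_n/\xi}(z)=\begin{cases}(\xi^{-1}-1)\,\delta_n&\text{if }Q(0)<\infty,\\ (1-\xi)\,Q(\alpha_n)&\text{if }Q(0)=\infty.\end{cases}$$
In the first case, $\delta_n\ge Q(\nu\alpha_n)-Q(\alpha_n)\sim\lambda_\gamma(\nu)a_n$ because $b_{3,n}\to0$. In the second, $a_n/Q(\alpha_n)$ is positive and bounded because $b_{4,n}\to0$. In both cases the difference is thus at least $\theta a_n$, for some constant $\theta>0$. Take $s_0$ so small that $I\subset(\xi\nu,1/\xi)$ and $\lambda_\gamma(1+s_0)\ge-\theta$. Then $y_n(v)\ge\mathcal Y_{\delta_n/\xi}(z)$ for all $v\in I$.

On $[\xi\nu,1/\xi]$ we have $|Q(v\alpha_n)-y_n(v)|\le a_nb_{3,n}$, and $\lambda_\gamma'$ is negative and bounded away from $0$. Hence, for a large enough constant $C$ and all $v\in I$,
$$Q((v+Cr_n)\alpha_n)\le y_n(v)<Q((v-Cr_n)\alpha_n).$$
By (1), $S(y_n(v)|X=x)=\alpha_n(v+\mathcal O(r_n))$. By (4) with $\delta=\delta_n/\xi$, and since $b_{2,n}=\mathcal O(r_n)$, the same expansion holds for $S(y_n(v)|Z=z)$. Using (1) again, with a larger $C$,
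$$Q((v+Cr_n)\alpha_n|Z=z)\le y_n(v)<Q((v-Cr_n)\alpha_n|Z=z).$$
Apply the non-increasing function $S(\cdot|Z=t)$ to these inequalities. The bound $b_{1,n}=\mathcal O(r_n)$ then gives the result. ∎

### Proofs of main results

For $u\in[\nu,1]$, let
$$R_n(u):=\frac{\widehat Q_n(u\alpha_n)-Q(\alpha_n)}{a_n},\qquad\Delta_n(u):=R_n(u)-\lambda_\gamma(u).$$
The following proposition is the only place where the randomness of the sample is analyzed. The supremum is outside the expectation, so each order $u$ is treated separately.

**Proposition 1.** *Under (A.1)–(A.4) and for $x\in\mathcal A$,*
$$\sup_{u\in[\nu,1]}\mathbb E[\min(|\Delta_n(u)|,1)]=\mathcal O(r_n).$$

**Proof** – By (A.2) and since $\|H_n\|_\infty\to0$,
$$m_n:=n\alpha_n\mathbb E(K_1)=k_n\int K(w)f_Z(z-H_nw)\,dw\sim k_nf_Z(z).$$
Hence $1/m_n=\mathcal O(r_n^2)$. For $u\in[\nu,1]$ and $v\in I$, consider
$$W_n(u,v):=\frac1{m_n}\sum_{i=1}^nK_i\left(\mathbb I_{\{Y_i>y_n(v)\}}-u\alpha_n\right).$$
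Conditioning on the $Z_i$ and using Lemma 3, we get $|\mathbb E[W_n(u,v)]-(v-u)|\le Cr_n$ and
$$\mathrm{Var}[W_n(u,v)]\le\frac{n\|K\|_\infty}{m_n^2}\,\mathbb E\left[K_1\left(\mathbb I_{\{Y_1>y_n(v)\}}+\alpha_n^2\right)\right]\le\frac C{m_n}.$$
Consequently,
$$\mathbb E\left[(W_n(u,v)-(v-u))^2\right]\le Cr_n^2.$$

Let $s\in(0,s_0]$. By Chebyshev's inequality, the event
$$W_n(u,u-s)<0<W_n(u,u+s)$$
has probability at least $1-Cr_n^2/s^2$. On this event the $K_i$ are not all zero, and $\widehat S_n(y_n(u-s))<u\alpha_n<\widehat S_n(y_n(u+s))$. By (1),
$$y_n(u+s)<\widehat Q_n(u\alpha_n)\le y_n(u-s).$$
It follows that $|\Delta_n(u)|\le\Lambda s$, where $\Lambda:=\max_I|\lambda_\gamma'|$. Therefore
$$\mathbb E\left[\min\left(\frac{|\Delta_n(u)|}\Lambda,s_0\right)\right]=\int_0^{s_0}\mathbb P(|\Delta_n(u)|>\Lambda s)\,ds\le r_n+\int_{r_n}^\infty\frac{Cr_n^2}{s^2}\,ds=(1+C)r_n.$$
This proves the claim, since $\Lambda$ and $s_0$ are positive constants. ∎

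**Proof of Theorem 1** – *Step 1: integration over the order.* Let $\varepsilon:=1/(1+\gamma_+)$ and $J:=[-\varepsilon,\lambda_\gamma(\nu)+\varepsilon]$. By Proposition 1, the event
$$\Omega_n:=\{|\Delta_n(1)|\le\varepsilon,\ |\Delta_n(\nu)|\le\varepsilon\}$$
has probability tending to $1$, and we work on it from now on. Since $R_n$ is non-increasing, $R_n(u)\in J$ for all $u\in[\nu,1]$. In particular $\Delta_n$ is bounded by a constant, so that $|\Delta_n(u)|\le C\min(|\Delta_n(u)|,1)$. Proposition 1, Fubini's theorem and Markov's inequality give
$$|\Delta_n(1)|+\int_\nu^1|\Delta_n(u)|\,du=\mathcal O_{\mathbb P}(r_n). \tag{5}$$

*Step 2: the index and the scale.* Let $c_n:=a_n/Q(\alpha_n)$, which is nonzero and equals $\gamma_++\mathcal O(r_n)$ by the bound on $b_{4,n}$. Define
$$g(c,w):=\int_0^w\frac{dy}{1+cy},$$
so that $g(c,w)=c^{-1}\ln(1+cw)$ for $c\ne0$ and $g(0,w)=w$. On $J$ we have $1+\gamma_+w\ge\varepsilon$. There is thus a compact interval $V$, with $\gamma_+$ in its interior, such that $1+cw>0$ on $V\times J$. On this rectangle $g$ is $C^1$, hence bounded and Lipschitz. Moreover,
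$$g(\gamma_+,\lambda_\gamma(u))=\lambda_{\gamma_-}(u).$$
Indeed, this is immediate if $\gamma\le0$, and reads $\gamma^{-1}\ln(u^{-\gamma})=\ln(1/u)$ if $\gamma>0$.

Since $\widehat Q_n(u\alpha_n)/Q(\alpha_n)=1+c_nR_n(u)>0$, the function $\mathcal L_n$ is well defined and
$$\ell_n(u):=\mathcal L_n(u)/c_n=g(c_n,R_n(u))-g(c_n,R_n(1)).$$
As $R_n(1)=\Delta_n(1)$ and $g(c_n,0)=0$, the function $\ell_n$ is bounded by a constant and
$$|\ell_n(u)-\lambda_{\gamma_-}(u)|\le C\left(r_n+|\Delta_n(u)|+|\Delta_n(1)|\right).$$
By (5) and the boundedness of $\varphi$,
$$\langle\ell_n^j\rangle=\langle\lambda_{\gamma_-}^j\rangle+\mathcal O_{\mathbb P}(r_n),\qquad j=1,2.$$
We substitute these two expansions in (2):
$$\widehat\gamma_{n,+}=c_n\frac{\langle\ell_n\rangle}{\langle\lambda_0\rangle}=\gamma_++\mathcal O_{\mathbb P}(r_n),$$
$$\widehat\gamma_{n,-}=\Psi^\leftarrow\!\left(\frac{\langle\ell_n\rangle^2}{\langle\ell_n^2\rangle}\right)=\gamma_-+\mathcal O_{\mathbb P}(r_n),$$
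$$\frac{\widehat a_n}{a_n}=(1+c_n\Delta_n(1))\frac{\langle\ell_n\rangle}{\langle\lambda_{\widehat\gamma_{n,-}}\rangle}=1+\mathcal O_{\mathbb P}(r_n).$$
The first line uses that $\gamma_+=0$ or $\gamma_-=0$. The second uses Lemma 2. The third uses the second, together with the fact that $s\mapsto\langle\lambda_s\rangle$ is positive and $C^1$.

*Step 3: extrapolation.* Let $d_n:=\alpha_n/\beta_n\to\infty$. By the definition of the estimator,
$$\frac{|\check Q_n(\beta_n|B_0,x)-Q(\beta_n)|}{a_n}\le|\Delta_n(1)|+\left|\frac{\widehat a_n}{a_n}-1\right|L_\gamma(d_n)+\frac{|\widehat a_n|}{a_n}\,|L_{\widehat\gamma_n}(d_n)-L_\gamma(d_n)|+b_{5,n}\tilde L_\gamma(d_n).$$
We check that each term is $\mathcal O_{\mathbb P}(r_n\tilde L_\gamma(d_n))$.

For $d_n\ge e$, we have $\tilde L_\gamma(d_n)\ge\tilde L_\gamma(e)>0$ and $L_\gamma(d_n)\le L_\gamma(e)+\tilde L_\gamma(d_n)$. Thus $1+L_\gamma(d_n)\le C\tilde L_\gamma(d_n)$, and the first two terms are handled by (5) and Step 2.

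For the third term, the mean value theorem gives
$$|L_{\widehat\gamma_n}(d_n)-L_\gamma(d_n)|\le|\widehat\gamma_n-\gamma|\;d_n^{|\widehat\gamma_n-\gamma|}\,\tilde L_\gamma(d_n).$$
Here $\widehat\gamma_n-\gamma=\mathcal O_{\mathbb P}(r_n)$ by Step 2, and $d_n^{|\widehat\gamma_n-\gamma|}=\mathcal O_{\mathbb P}(1)$ because $r_n\ln d_n=\mathcal O(1)$.

The last term is controlled by (A.4). This proves (3). ∎

**Proof of Corollary 1** – Take $r_n=\tau_n$. The map $B_0^\top$ is onto $\mathbb R^q$, so $B_0^\top\mathrm{supp}(X)$ is open and (A.2) holds at every $x\in\mathrm{supp}(X)$. Since $k_n\to\infty$, we have $\tau_n\to0$ and, eventually, $k_n^{-1/2}\le\tau_n$. Moreover, $\|H_n\|_\infty\to0$ and $\tau_n\ln(\alpha_n/\beta_n)\to0$, so (A.3) holds. The bias assumptions contain (A.4). Theorem 1 gives the result on $\mathcal A\cap\mathrm{supp}(X)$. ∎
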